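# CONVERGENCE IN PROBABILITY OF STOCHASTIC APPROXIMATION PROCEDURES WITH INTEGRABLE ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when the Robbins-Monro procedure $X_{n+1}=X_n-a_n(M(X_n)-\alpha+\xi_n)$ converges in probability to the root $\theta$ for all nonrandom positive gains with $a_n\to0$ and $\sum a_n=\infty$.

Let $M$ be bounded, with $M(x)-\alpha$ of the sign of $x-\theta$ and bounded away from zero outside each neighborhood of $\theta$. Let the errors $\xi_n$ be i.i.d. with mean zero. Convergence holds for all such gains if and only if

$$\int_1^\infty \sup_{u\ge t}\,uP\{|\xi_1|>u\}\,\frac{dt}{t}<\infty ,$$

and for all nonincreasing ones if and only if $t\log t\,P\{|\xi_1|>t\}\to0$. Neither condition follows from $E|\xi_1|<\infty$. If also $|M(x)-\alpha|\to\kappa$ as $|x|\to\infty$, the supremum of $\limsup_nP\{|X_n-\theta|>\varepsilon\}$ over nonincreasing gains is exactly

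$$1-\exp\Big(-\kappa^{-1}\limsup_{t\to\infty}\,t\log t\,P\{|\xi_1|>t\}\Big).$$

Under growth and angle conditions, the two criteria extend to unbounded $M$ and to higher dimensions.

*Key words and phrases:* Robbins-Monro procedure, convergence in probability, integral test, martingale differences.

## 1. Introduction

Suppose that an unknown function $M$ can be observed without bias at any chosen point, and that the root $\theta$ of $M(x)=\alpha$ is sought. The procedure of Robbins and Monro (1951) takes an observation $Y_n=M(X_n)+\xi_n$ at the current estimate $X_n$ and moves to

$$X_{n+1}=X_n-a_n(Y_n-\alpha).$$

Wolfowitz (1952) proved convergence in probability for bounded $M$ and errors of bounded variance. Blum (1954) proved almost sure convergence.

Almost sure convergence is now well understood. Krasulina (1969) allowed infinite variances, and Goodsell and Hanson (1976) worked with first moments. Li (1994) found a necessary and sufficient condition that involves only the gains and the errors. For i.i.d. centered errors and $a_n=n^{-1/p}$ it reduces to $E|\xi_1|^p<\infty$. Related characterizations are due to Kulkarni and Horn (1996) and Wang, Chong and Kulkarni (1996).

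Less is known about convergence in probability with general gains and only a first moment. For $M(x)=x$ the iterates are weighted averages, and a first moment suffices by Jamison, Orey and Pruitt (1965). The nonlinear convergence theorems of Wang et al. (2021) and Nguyen et al. (2026) use a moment of order $p>1$. Beretta et al. (2026) find the worst-case order of the expected last-iterate error of the constant-gain subgradient method over all errors with a bounded $p$th moment. At $p=1$ this worst case does not tend to zero, which leaves open what happens for a fixed error distribution. The weak convergence method (Kushner and Yin (2003)) works with uniformly integrable observations, provided the iterates are constrained or are known to be bounded in probability.

We ask whether Li's theorem has a counterpart for convergence in probability, and whether the answer is again free of $M$. There is a counterpart, but it governs all regression functions at once. For a single $M$ the answer depends on its growth at infinity. With $M=\tanh$, i.i.d. symmetric integrable errors and nonincreasing gains satisfying $\sum a_n=\infty$ and $\sum a_n^2<\infty$, the iterates need not even be bounded in probability.

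The reason is that an error at step $j$ displaces the iterate by $a_j\xi_j$, while a bounded $M$ can undo only a multiple of $a_{j+1}+\cdots+a_n$ by step $n$. If the gains fall geometrically with ratio $1-1/t$, an error of a sufficiently large multiple of $t$ is not undone during the fall. Such a fall can last about $t\log t$ steps before the displacements become negligible.

Section 2 gives the counterpart of Li's condition. Section 3 gives exact conditions on the errors and on the gains, and the exact worst-case probability of failure. The proofs are in Sections 4 and 5.

## 2. Convergence in Probability of the Robbins-Monro Procedure

Let $M:\mathbb R^q\to\mathbb R^q$ be Borel measurable, and consider the conditions

(M1) $\quad |M(x)-\alpha|\le c+d|x-\theta|$ for some $c,d>0$ and all $x$;

(M2) $\quad \psi(\delta)=\inf_{|x-\theta|\ge\delta}|M(x)-\alpha|>0$ for every $\delta>0$;

(M3) $\quad \displaystyle\rho(\delta)=\inf_{|x-\theta|\ge\delta}\frac{\langle M(x)-\alpha,\,x-\theta\rangle}{|M(x)-\alpha|\,|x-\theta|}>0$ for every $\delta>0$.

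For $q=1$ these are the conditions of Li (1994). The gains are always positive and nonrandom, and satisfy

(A) $\quad a_n\to0$ and $\sum_{n=1}^\infty a_n=\infty$.

Given random vectors $X_1,\xi_1,\xi_2,\dots$, let

$$X_{n+1}=X_n-a_n(M(X_n)-\alpha+\xi_n),\qquad n\ge1. \tag{2.1}$$

**Theorem 2.1.** *Assume* (M1)-(M3) *and* (A). *If*

$$R_n=\max_{1\le m\le n}\frac{\big|\sum_{j=m}^na_j\xi_j\big|}{1+\sum_{j=m}^na_j}\to0\quad\text{in probability}, \tag{2.2}$$

*then*

$$X_n\to\theta\quad\text{in probability}. \tag{2.3}$$

*Conversely, let $X_1,\xi_1,\xi_2,\dots$ be independent. If* (2.3) *holds with these errors for every bounded continuous $M$ satisfying* (M1)-(M3), *then* (2.2) *holds.*

**Remark 2.1.** Li's condition uses the same ratio, with the supremum taken over the upper limit of summation. Under (A) it is equivalent to $R_n\to0$ a.s. For convergence in probability one must look backward from the current step, as Loynes (1962) did for queues.

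## 3. Exact Conditions for Integrable Errors

We use two assumptions on the errors. The first is the conditional domination in Li's Theorem 3.1, with $p=1$.

(E1) $\{\xi_n,\mathcal F_n,n\ge1\}$ is a martingale difference sequence, $X_1$ is $\mathcal F_0$-measurable, and $P\{|\xi_n|>t\mid\mathcal F_{n-1}\}\le\Phi(t)$ a.s. for all $n$ and $t$. Here $\Phi(t)=P\{W>t\}$ for some $W\ge0$ with $EW<\infty$.

(E2) The $\xi_n$ are i.i.d. and independent of $X_1$, with $E|\xi_1|<\infty$ and $E\xi_1=0$.

Under (E2) we take $W=|\xi_1|$, so that (E1) holds. The converse statements use one more condition on $M$:

(M4) $\quad \sup_{|x-\theta|\le r}|M(x)-\alpha|\le K\psi(r)$ for some $K$ and all $r\ge1$.

Given (M2), this holds for every bounded $M$, and on the line whenever $M(\theta+\cdot)-\alpha$ is odd and nondecreasing. All of (M1)-(M4) hold, with $\alpha=0$, for a Borel subgradient of a Lipschitz convex function with unique minimizer $\theta$. Define

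$$\Phi^*(t)=\sup_{u\ge t}u\Phi(u),\qquad L(t)=\int_1^{t\vee1}\frac{dx}{x\psi(x)},\qquad \Lambda=\limsup_{t\to\infty}\,tL(t)\Phi(t).$$

For bounded $M$, $dL(t)$ lies between two positive multiples of $dt/t$ on $[1,\infty)$.

**Theorem 3.1.** *Assume* (M1)-(M3) *and* (E1). *If*

$$\int_1^\infty\frac{\Phi^*(t)}{t\,\psi(t)}\,dt<\infty, \tag{3.1}$$

*then* (2.3) *holds for all gains satisfying* (A). *If* (M4) *and* (E2) *also hold and* (3.1) *fails, there are gains satisfying* (A) *and $\sum a_n^2<\infty$ for which $|X_n|\to\infty$ a.s. along a nonrandom subsequence.*

**Theorem 3.2.** *Assume* (M1)-(M3) *and* (E1). *If*

$$\lim_{t\to\infty}tL(t)\Phi(t)=0, \tag{3.2}$$

*then* (2.3) *holds for all nonincreasing gains satisfying* (A). *If* (M4) *and* (E2) *also hold and* (3.2) *fails, there are nonincreasing gains satisfying* (A) *and $\sum a_n^2<\infty$ for which $\{X_n\}$ is not bounded in probability.*

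**Corollary 3.1.** *Assume* (M1)-(M4). *Then* (2.3) *holds for all gains satisfying* (A) *and all errors satisfying* (E2) *if and only if $\int_1^\infty dx/(x\psi(x))<\infty$.*

For example, if $|M(x)-\alpha|$ grows like $(\log|x|)^\beta$ with $\beta\ge0$, a first moment suffices exactly when $\beta>1$.

**Remark 3.1.** Let $M$ be bounded. Since $\Phi^*(t)\le E[W;W>t]$, the condition $EW\log^+W<\infty$ implies (3.1). It is not necessary, as the tail $\Phi(t)=1/(t\log t\,(\log\log t)^2)$, for large $t$, shows.

To separate the other conditions, let $t_i=\exp(2^i)$ and $e_i\downarrow0$. Let $W=t_i$ with probability $e_i/t_i$ for all large $i$, and $W=0$ otherwise. Then $e_i\le\Phi^*\le2e_i$ on $[t_{i-1},t_i)$ for large $i$. Hence $EW<\infty$, (3.2) and (3.1) are respectively equivalent to

$$\sum e_i<\infty,\qquad 2^ie_i\to0,\qquad \sum2^ie_i<\infty .$$

For $1<p\le\infty$, let $\mathcal A_p$ be the class of nonincreasing gains satisfying (A) and $a_n=O(n^{-1/p})$. The last requirement is void when $p=\infty$.

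**Theorem 3.3.** *Let $q=1$. Assume* (M1)-(M3) *and* (E2), *and suppose $|M(x)-\alpha|\to\kappa\in(0,\infty)$ as $|x|\to\infty$. Then for $1<p\le\infty$ and every $\varepsilon>0$,*

$$\sup_{\{a_n\}\in\mathcal A_p}\limsup_{n\to\infty}P\{|X_n-\theta|>\varepsilon\}=1-\exp\Big(-\frac{1-1/p}{\kappa}\limsup_{t\to\infty}\,t\log t\,\Phi(t)\Big), \tag{3.3}$$

*where $e^{-\infty}=0$.*

The laws in Remark 3.1 give every value in $[0,1]$ on the right of (3.3).

Finally we fix the gains and vary the errors. The next condition is a backward version of the counting condition in the strong law of Jamison, Orey and Pruitt (1965).

**Theorem 3.4.** *Assume* (A). *If*

$$\sup_{n\ge1}\ \sup_{t>0}\ \frac1t\,\#\Big\{j\le n:\ 1+\sum_{i=j}^na_i\le ta_j\Big\}<\infty, \tag{3.4}$$

*then* (M1)-(M3) *and* (E1) *imply* (2.3). *If* (3.4) *fails, there are symmetric errors satisfying* (E2) *such that, for every bounded $M$ satisfying* (M1)-(M3), *$\{X_n\}$ is not bounded in probability.*

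**Remark 3.2.** If the gains are nonincreasing and $a_{2j}\ge\beta a_j$ for some $\beta>0$, then $\sum_{i=j}^na_i\ge\beta a_j\min(j,n-j+1)$, so (3.4) holds. Thus a first moment gives convergence in probability for $a_n=n^{-1/p}$, $p\ge1$. By Theorem 3.3, when $p>1$ this can be lost by passing to nonincreasing gains that are only $O(n^{-1/p})$.

## 4. Proofs for Results in Section 2

From now on $\alpha=\theta=0$. With empty sums equal to zero, write

$$S_{m,n}=\sum_{j=m}^na_j\xi_j,\qquad s_{m,n}=\sum_{j=m}^na_j,\qquad b_{m,n}=1+s_{m,n}.$$

The following two lemmas hold path by path.

**Lemma 4.1.** *Assume* (M1)-(M3). *Let $\delta>0$, $\rho=\rho(\delta)$ and $B_N\ge\cdots\ge B_{n+1}=\delta$. Suppose that for $N\le j\le n$,*

$$a_j\Big(\frac c\delta+5d\Big)\le\frac\rho3,\qquad B_j-B_{j+1}\le\frac{\rho}{32}a_j\psi(B_j),\qquad|S_{j,n}|\le\frac\rho3B_j. \tag{4.1}$$

*If $|X_N|\le3B_N$, then $|X_{n+1}|\le4\delta$.*

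**Proof.** Put $Z_j=X_j-S_{j,n}$. Then $Z_{j+1}=Z_j-a_jM(X_j)$ and $Z_{n+1}=X_{n+1}$. We show by induction that $|Z_j|\le4B_j$. This holds for $j=N$ because $\rho\le1$.

Suppose it holds for some $j\le n$. Then $|X_j|\le5B_j$, so $a_j|M(X_j)|\le\rho B_j/3$ by (M1) and (4.1). Since $\psi(B_j)\le c+dB_j$, we also have $B_{j+1}\ge B_j/2$.

If $|X_j|\le B_j$, then $|Z_{j+1}|\le2B_j\le4B_{j+1}$. If $|X_j|>B_j$, then (M3) and (4.1) give $\langle M(X_j),Z_j\rangle\ge\frac23\rho B_j|M(X_j)|$. Hence

$$|Z_{j+1}|^2\le16B_j^2-\rho a_jB_j|M(X_j)|\le16B_j^2-32B_j(B_j-B_{j+1})\le16B_{j+1}^2 .\qquad\square$$

**Lemma 4.2.** *Assume* (M1)-(M3). *For each $\varepsilon>0$ there is an $\eta_0>0$ with the following property. If $|X_N|\le\eta_0b_{N,n}$, and if $a_j\le\eta_0$ and $|S_{j,n}|\le\eta_0b_{j,n}$ for $N\le j\le n$, then $|X_{n+1}|\le\varepsilon$.*

**Proof.** Apply Lemma 4.1 with $\delta=\varepsilon/4$ and $B_j=\delta+\rho\psi(\delta)s_{j,n}/32$, which is at least a fixed positive multiple of $b_{j,n}$. $\square$

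**Proof of Theorem 2.1.** Given $\varepsilon$, fix $N$ with $a_j\le\eta_0$ for $j\ge N$. By Lemma 4.2,

$$P\{|X_{n+1}|>\varepsilon\}\le P\{R_n>\eta_0\}+P\{|X_N|>\eta_0b_{N,n}\}.$$

Both terms tend to zero under (2.2) and (A).

The converse follows the proof of Ottaviani's inequality. Given $\varepsilon$, take $M(x)=\varepsilon x/(4+4|x|)$. By (2.1),

$$|S_{m,n}|\le|X_m|+|X_{n+1}|+\varepsilon s_{m,n}/4. \tag{4.2}$$

Thus $P\{|S_{m,n}|>\varepsilon b_{m,n}\}\to0$ for each fixed $m$. Choose $N$ with $P\{|X_m|\le\varepsilon/4\}\ge1/2$ for $m\ge N$. Let $\tau$ be the largest $m\in[N,n]$ with $|S_{m,n}|>\varepsilon b_{m,n}$, if there is one.

The event $\{\tau=m\}$ depends only on $\xi_m,\dots,\xi_n$, so it is independent of $X_m$. On $\{\tau=m,\ |X_m|\le\varepsilon/4\}$, (4.2) gives $|X_{n+1}|>\varepsilon/2$. Summing over $m$ yields

$$P\{\tau\text{ exists}\}\le2P\{|X_{n+1}|>\varepsilon/2\}\to0,$$

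and (2.2) follows. $\square$

## 5. Proofs for Results in Section 3

The letter $C$ stands for constants that may change from line to line. If $f\ge0$ is nonincreasing and integrable on $(0,\infty)$, put $f^*(t)=\sup_{u\ge t}uf(u)$. Note that $f^*(t)\to0$ as $t\to\infty$. Besides $\Phi$, we apply this notation to

$$Q(u)=E\min(1,W^2/u^2)=2\int_0^1v\,\Phi(uv)\,dv,$$

which satisfies $\Phi\le Q$ and $\int_0^\infty Q(u)\,du=2EW$. Four lemmas precede the proofs of the theorems.

**Lemma 5.1.** *Condition* (3.1) *implies $\int_1^\infty Q^*\,dL<\infty$. Moreover,*

$$\limsup_{t\to\infty}\Phi^*(t)L(t)=\Lambda,\qquad\limsup_{t\to\infty}Q^*(t)L(t)\le2\Lambda .$$

**Proof.** We have $\Phi^*\le EW$ and $Q^*(t)\le2\int_0^1\Phi^*(tv)\,dv$. Since $\psi$ is nondecreasing, for $0<v\le1$,

$$\int_1^\infty\Phi^*(tv)\,dL(t)\le\int_1^\infty\Phi^*\,dL+\frac{EW\log(1/v)}{\psi(1)},\qquad L(t)\le L(tv)+\frac{\log(1/v)}{\psi(1)} .$$

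Integrating the first inequality over $v$ proves the first assertion. The equality holds because $L$ is nondecreasing.

If $\Lambda<\infty$, the second inequality shows that $\Phi^*(tv)L(t)\le C(1+\log(1/v))$, and that its upper limit in $t$ is at most $\Lambda$. The reverse Fatou lemma completes the proof. $\square$

The next lemma truncates an error at a level determined by the gains still to come. For constant gains, such a truncation appears in Beretta et al. (2026).

**Lemma 5.2.** *Assume* (E1). *Let $B_N\ge\cdots\ge B_n>0$ and $v,\eta>0$. Put $u_j=B_j/a_j$ and*

$$S'_{m,n}=\sum_{j=m}^na_j\xi_j1_{\{|\xi_j|\le vu_j\}}.$$

*If $s_{m,n}E[W;W>v\min_ju_j]\le\eta B_m/2$ for $N\le m\le n$, then*

$$P\{|S'_{m,n}|>\eta B_m\text{ for some }m\in[N,n]\}\le\frac{16v^2}{\eta^2}\sum_{j=N}^nQ(vu_j).$$

**Proof.** Let $\xi'_j$ be the truncated error and $\mu_j=E\{\xi_j'\mid\mathcal F_{j-1}\}$. By (E1), $|\mu_j|\le E[W;W>vu_j]$. Hence $|\sum_{j=m}^na_j\mu_j|\le\eta B_m/2$.

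The martingale differences $\zeta_j=(\xi'_j-\mu_j)/u_j$ satisfy $E|\zeta_j|^2\le v^2Q(vu_j)$. By Abel's inequality,

$$\Big|\sum_{j=m}^na_j(\xi_j'-\mu_j)\Big|=\Big|\sum_{j=m}^nB_j\zeta_j\Big|\le2B_m\max_{N\le k\le n}\Big|\sum_{j=N}^k\zeta_j\Big| .$$

On the event in question the last maximum exceeds $\eta/4$. Apply Doob's inequality. $\square$

**Lemma 5.3.** *Let $f\ge0$ be nonincreasing and integrable, and let $\omega$ be positive and nondecreasing on $[\delta,\infty)$, $\delta>0$. Suppose*

$$B_{n+1}=\delta,\qquad\int_{B_{j+1}}^{B_j}\frac{dx}{\omega(x)}=a_j\quad(N\le j\le n). \tag{5.1}$$

(i) *If $a_N,\dots,a_n\le\bar a$, then*

$$\sum_{j=N}^nf(B_j/a_j)\le\int_\delta^\infty\frac{f^*(x/\bar a)}{x\,\omega(x)}\,dx .$$

(ii) *If $a_N\ge\cdots\ge a_n$ and $U=\min_{N\le j\le n}B_{j+1}/a_j$, then*

$$\sum_{j=N}^nf(B_j/a_j)\le\frac1{\omega(\delta)}\int_U^\infty f(t)\,dt+f^*(U)\int_\delta^{a_NU}\frac{dx}{x\,\omega(x)} .$$

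**Proof.** Define $u(x)=x/a_j$ for $x\in(B_{j+1},B_j]$. By (5.1) and the monotonicity of $f$,

$$\sum_{j=N}^nf(B_j/a_j)\le\int_\delta^{B_N}u(x)f(u(x))\,\frac{dx}{x\,\omega(x)}. \tag{5.2}$$

This gives (i).

For (ii), let $t\in(U,B_N/a_N]$, and let $j=j(t)$ be the least index in $[N,n]$ with $B_{j+1}/a_j<t$. Then $t\le B_j/a_j$. This is clear if $j=N$, and otherwise $t\le B_j/a_{j-1}\le B_j/a_j$. Thus $x(t)=a_{j(t)}t$ lies in $(B_{j+1},B_j]$, and $u(x(t))=t$.

The map $t\mapsto x(t)$ is therefore injective, and it is a dilation on each of finitely many intervals. It carries the measure $dt/t$ to $dx/x$ on its image $H$. The part of (5.2) over $H$ is consequently at most $\omega(\delta)^{-1}\int_U^\infty f(t)\,dt$.

The set $(\delta,B_N]\setminus H$ has $dx/x$-measure

$$\log\frac{B_N}\delta-\log\frac{B_N}{a_NU}=\log\frac{a_NU}\delta ,$$

the same as the interval $(\delta,a_NU]$. Since $u(x)\ge U$ and $1/\omega$ is nonincreasing, this set contributes at most the second term in (ii). $\square$

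**Lemma 5.4.** *Assume* (M1) *and* (E2), *and put $\bar M(r)=\sup_{|x|\le r}|M(x)|$. Suppose $a_j(c+d+EW)\le1/2$ for $N\le j\le n$. Let $J\subset\{N,\dots,n\}$, $0<\gamma\le1$, and let numbers $r_j\ge r\ge1$ satisfy*

$$s_{j,n}\big(\bar M(8r_j)+EW\big)\le\gamma r_j\qquad(j\in J). \tag{5.3}$$

*Then, with $\lambda=\sum_{j\in J}\Phi(16r_j/a_j)$,*

$$P\{|X_{n+1}|>r\}\ge(1-\gamma)(1-e^{-\lambda}).$$

**Proof.** Let $\tau$ be the first $j\in J$ with $|X_{j+1}|>6r_j$. Given the past, $X_{j+1}=y-a_j\xi_j$ with $y$ known.

If $|y|\le10r_j$, then $a_j|\xi_j|>16r_j$ forces $|X_{j+1}|>6r_j$. If $|y|>10r_j$, then $a_j|\xi_j|\le4r_j$ forces it, and by Markov's inequality this event has probability at least $1/2\ge\Phi(16r_j/a_j)$. Hence $\tau$ exists with probability at least $1-e^{-\lambda}$.

Given $\tau=j$, (5.3) and Markov's inequality show that $\sum_{i=j+1}^na_i|\xi_i|\le r_j$ with probability at least $1-\gamma$. On that event let $k$ be the last index in $[j+1,n+1]$ with $|X_k|>6r_j$. If $k=n+1$ we are done. Otherwise $a_k|M(X_k)|\le|X_k|/2$, and

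$$|X_{n+1}|\ge|X_k-a_kM(X_k)|-s_{k+1,n}\bar M(6r_j)-\sum_{i=k}^na_i|\xi_i|>3r_j-r_j-r_j\ge r .\qquad\square$$

**Proof of sufficiency in Theorems 3.1, 3.2 and 3.4.** Fix $\delta\in(0,1]$. Put $\rho=\rho(\delta)$ and $\omega=\rho\psi/32$, and define $B_j=B_{j,n}$ by (5.1). This is possible because (M1) gives $\int^\infty dx/\psi(x)=\infty$. Then

$$B_j-B_{j+1}\le a_j\omega(B_j),\qquad B_j\ge\delta+\omega(\delta)s_{j,n}\ge c_0b_{j,n},$$

where $c_0=\min(\delta,\omega(\delta))$.

Let $\bar a_N=\sup_{j\ge N}a_j$, so that $B_j/a_j\ge\delta/\bar a_N$ for $j\ge N$. For large $N$ and all $n\ge N$, the first condition in (4.1) holds, and so does the hypothesis of Lemma 5.2 with $v=1$ and $\eta=\rho/3$. The truncation changes $\xi_j$ with probability at most $Q(B_j/a_j)$. Lemmas 4.1 and 5.2 therefore give

$$P\{|X_{n+1}|>4\delta\}\le P\{|X_N|>3B_{N,n}\}+\Big(1+\frac{144}{\rho^2}\Big)\Sigma_{N,n},\qquad\Sigma_{N,n}=\sum_{j=N}^nQ(B_j/a_j).$$

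The first term tends to zero as $n\to\infty$. It remains to show that $\sup_{n\ge N}\Sigma_{N,n}\to0$ as $N\to\infty$.

Under (3.1), this follows from Lemma 5.3(i), Lemma 5.1 and dominated convergence.

Under (3.2), with nonincreasing gains and $a_N\le1$, Lemma 5.3(ii) gives

$$\Sigma_{N,n}\le C\int_U^\infty Q(t)\,dt+CQ^*(U)(1+L(U)),\qquad U\ge\delta/a_N .$$

This tends to zero uniformly in $n$ by Lemma 5.1.

Under (3.4), the $i$th smallest of the numbers $b_{j,n}/a_j$, $N\le j\le n$, is at least $\max(i/C,1/\bar a_N)$. Hence

$$\Sigma_{N,n}\le\sum_{i\ge1}Q\big(c_0\max(i/C,1/\bar a_N)\big),$$

which tends to zero by dominated convergence. $\square$

**Proof of necessity in Theorems 3.1 and 3.2.** Put $y_k=1/\psi(2^{k+3})$ for $k\ge0$. This sequence is nonincreasing, and $\inf_k2^ky_k>0$ by (M1). By (M4) there is a $K_1$ with

$$\bar M(2^{k+3})+EW\le K_1/y_k\qquad(k\ge0).$$

Also

$$L(8^{k+1})-L(8^k)\le3y_k\qquad(k\ge2). \tag{5.4}$$

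Call $k$ *regular* if $\sum_{i=0}^k2^iy_i\le4\cdot2^ky_k$. If $k$ is not regular, then $2y_k\le\sum_{i=1}^k2^{-i}(y_{k-i}-y_k)$. The sum of the right side over all $k$ is at most $\sum_i2^{-i}iy_0$. Therefore

$$\sum_{k\text{ not regular}}y_k<\infty. \tag{5.5}$$

We build the gains from blocks. A block is specified by $\gamma\in(0,1]$, a finite set $I$ of regular integers, and numbers $t_k\ge8^k$ for $k\in I$. Run through $I$ in decreasing order. For each $k$ use $\lfloor\gamma y_kt_k/(64K_1)\rfloor$ consecutive gains equal to $2^{k+4}/t_k$, and set $r_j=2^k$ for their indices.

The gains belonging to $k$ are at most $16\cdot4^{-k}$. Their sum is at most $\gamma2^ky_k/(4K_1)$, so the sum of their squares is at most $C2^{-k}$. If the block ends at $n$, regularity gives $s_{j,n}\le\gamma2^ky_k/K_1$ for the indices $j$ belonging to $k$. Hence (5.3) holds.

Since $y_k8^k\to\infty$, once $\min I$ exceeds a bound depending on $\gamma$ the integer parts lose at most a factor 2 and Lemma 5.4 applies to the block. It gives

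$$P\{|X_{n+1}|>2^{\min I}\}\ge(1-\gamma)(1-e^{-\lambda}),\qquad\lambda\ge\frac\gamma{128K_1}\sum_{k\in I}y_kt_k\Phi(t_k). \tag{5.6}$$

By Markov's inequality, the gains in the block sum to at least $\lambda/EW$. Now concatenate blocks with $\max I_i<\min I_{i+1}$ and with their values $\lambda_i$ of $\lambda$ bounded away from zero. The resulting gains satisfy (A) and $\sum a_n^2<\infty$.

Suppose (3.1) fails. By (5.4) and (5.5), $\sum y_k\Phi^*(8^k)$ diverges over the regular $k$. Choose $t_k\ge8^k$ with $t_k\Phi(t_k)\ge\Phi^*(8^k)/2$. For the $i$th block take $\gamma=2^{-i}$, and take $I_i$ so that $\lambda_i\ge i$. If this block ends at $n_i$, then (5.6) and the Borel-Cantelli lemma give $|X_{n_i+1}|\to\infty$ a.s.

Suppose instead that (3.2) fails, so that $\Lambda>0$. Take $\gamma=1/2$. Given a large $k_0$, let $I$ consist of the regular $k\ge k_0$ with $8^k\le t$, and let every $t_k$ equal $t$. By (5.4) and (5.5),

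$$L(t)\le3\sum_{k\in I}y_k+C(k_0).$$

Since $t\Phi(t)\to0$, there are arbitrarily large $t$ with $t\Phi(t)\sum_{k\in I}y_k\ge\min(\Lambda,1)/4$. For these $t$, $\lambda$ has a positive lower bound that does not depend on $k_0$.

The gains in this block are nonincreasing and at most $16t^{-2/3}$. By taking $t$ large we place them below all earlier gains. The concatenated sequence is then nonincreasing, and (5.6) shows that $\{X_n\}$ is not bounded in probability. $\square$

**Proof of Corollary 3.1.** If $L$ is bounded, (3.1) holds because $\Phi^*\le EW$. Otherwise choose increasing $t_i\ge1$ with $L(t_i)\ge2^i$ for $i\ge1$. Take symmetric errors with $W=2t_i$ with probability $2^{-i}/t_i$, and $W=0$ otherwise. Then $EW<\infty$ and $\Lambda\ge1$, so Theorem 3.2 applies. $\square$

**Proof of necessity in Theorem 3.4.** If (3.4) fails, there are $n_i$ and $t_i>1$ such that

$$J_i=\{j\in[i,n_i]:b_{j,n_i}\le t_ia_j\}$$

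has at least $8^it_i$ elements, for each $i\ge1$. Take symmetric errors for which the law of $W$ puts mass $4^{-i}/t_i$ at $2^{i+5}t_i$ for each $i$, and the remaining mass at zero. Then $EW<\infty$.

For bounded $M$ and large $i$, Lemma 5.4 applies with

$$N=i,\qquad J=J_i,\qquad r_j=2^ib_{j,n_i},\qquad\gamma=2^{-i}(\sup|M|+EW).$$

Here $\lambda\ge2^i$, so $P\{|X_{n_i+1}|>2^i\}\to1$. $\square$

**Proof of Theorem 3.3.** Replacing $(M,\xi_n,a_n)$ by $(M/\kappa,\xi_n/\kappa,\kappa a_n)$ changes neither side of (3.3), so let $\kappa=1$. Then $M$ is bounded and $L(t)\sim\log t$. The right side of (3.3) is $1-e^{-\Gamma}$, where $\Gamma=(1-1/p)\Lambda$. For a given $n$ write

$$b_j=b_{j,n},\qquad u_j=b_j/a_j,\qquad z_j=|\xi_j|/u_j,\qquad\lambda_n(v)=\sum_{j=1}^nP\{z_j>v\}=\sum_{j=1}^n\Phi(vu_j).$$

By (A), $V_n=\min_{j\le n}b_{j+1}/a_j\to\infty$.

*Step 1: for each $w>0$ there are gains in $\mathcal A_p$ with $\limsup_n\lambda_n(w)\ge\Gamma/w$.* For large $t$ let $\ell$ be the largest integer with $(1-w/t)^{-\ell}\le t^{1-1/p}(\log t)^{-2}$. Then $\ell\sim(1-1/p)\,t\log t/w$. Append to the gains already chosen a block of length $\ell$, ending at $n$, with

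$$a_j=\frac wt\Big(1-\frac wt\Big)^{-(n+1-j)},\qquad n-\ell<j\le n .$$

In this block $b_j=(1-w/t)^{-(n+1-j)}$ and $wu_j=t$. The block thus contributes $\ell\Phi(t)$ to $\lambda_n(w)$.

Its gains decrease and are at most $wt^{-1/p}(\log t)^{-2}$. For large $t$ they lie below all earlier gains and below $n^{-1/p}$, and their sum exceeds 1. Repeat the construction along a rapidly increasing sequence of $t$ for which $t\log t\,\Phi(t)\to\Lambda$. This proves the claim.

If $\Lambda=\infty$, apply Lemma 5.4 to these blocks with $w$ large, $r_j=wb_j/16$, $r=w/16$ and $\gamma=16(\sup|M|+EW)/w$. It gives $\limsup_nP\{|X_n|>\varepsilon\}\ge1-\gamma$, and (3.3) follows on letting $w\to\infty$. From now on $\Lambda<\infty$.

*Step 2: for all gains in $\mathcal A_p$ and all $v>0$,*

$$\limsup_n\lambda_n(v)\le\Gamma/v,\qquad\limsup_n\sum_{j=1}^nQ(vu_j)\le2\Gamma/v. \tag{5.7}$$

Let $f(t)$ be $\Phi(vt)$ or $Q(vt)$, and put $U_m=\min_{m\le j\le n}b_{j+1}/a_j$. Let $N$ be the least $m\le n$ with $U_m\le m$, or $N=n+1$ if there is none. For $j<N$ we have $u_j\ge\max(j,V_n)$, so

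$$\sum_{j<N}f(u_j)\le\sum_{j\ge1}f(\max(j,V_n))\to0 .$$

If $N\le n$, put $U=U_N$. Then $V_n\le U\le N$, and so $a_NU\le CU^{1-1/p}$. Lemma 5.3(ii), with $\delta=1$ and $\omega\equiv1$, gives

$$\sum_{j=N}^nf(u_j)\le\int_U^\infty f(t)\,dt+f^*(U)\log(CU^{1-1/p}).$$

Now (5.7) follows from Lemma 5.1.

*Step 3: the large errors are well separated.* Fix gains in $\mathcal A_p$. Fix $\eta\in(0,1/10)$ with $3\eta\le\eta_0$, where $\eta_0$ is given by Lemma 4.2. Put $v=\eta^3$, and call $j$ a *shock* if $z_j>v$.

Choose $D\ge\varepsilon$ such that $1-\eta\le|M(x)|\le1+\eta$ for $|x|\ge D$, and put

$$C_0=|X_1|+D+(1+\sup|M|)a_1 .$$

Choose $T$ so large that $T\ge1+1/(v\eta)$, $\eta T\ge2(1+a_1)$ and $P\{C_0>\eta^2T/2\}\le\eta$. Let $G_n$ be the event that all of the following hold:

(a) $C_0\le\eta^2T/2$;

(b) $|S'_{m,n}|\le\eta b_m$ for all $m\le n$, where $S'_{m,n}$ is $S_{m,n}$ with the shocks omitted;

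(c) $z_j\le1/v$ for all $j\le n$;

(d) every shock $j\le n$ has $b_j>T$, and $b_j>Tb_i$ for every shock $i\in(j,n]$.

By Lemma 5.2 and (5.7), (b) fails with probability at most $32\Gamma\eta+o(1)$. By (5.7), (c) fails with probability at most $\Gamma\eta+o(1)$.

For (d), note that $P\{z_j>v\}\le\beta_na_j/b_j$, where $\beta_n=\Phi^*(vV_n)/v\to0$. For each $i\le n+1$, the sum of $a_j/b_j$ over those $j<i$ with $b_j\le Tb_i$ is at most $T$. Since $b_{n+1}=1$, independence shows that (d) fails with probability at most $\beta_nT(1+\lambda_n(v))\to0$. Thus

$$\limsup_nP(G_n^c)\le(1+33\Gamma)\eta. \tag{5.8}$$

We claim that on $G_n$, for $j\le n$,

$$|X_j|\le C_0+2\eta b_j\quad\text{if every shock }i<j\text{ has }z_i\le1-4\eta\text{ and }b_i\ge b_j/\eta. \tag{5.9}$$

We may suppose that $j>1$ and, by symmetry, that $X_j>D$. Let $m$ be the last index before $j$ with $X_m\le D$, or $m=1$ if there is none. Since $M(X_i)\ge1-\eta$ for $m<i<j$,

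$$X_j\le C_0+|S_{m,j-1}|-(1-\eta)s_{m,j-1}.$$

By (b), the indices that are not shocks contribute at most $\eta(b_m+b_j)=2\eta b_j+\eta s_{m,j-1}$ to $|S_{m,j-1}|$. If $[m,j-1]$ contains a shock, then $b_j\le\eta b_m$, so $s_{m,j-1}\ge(1-\eta)b_m$. By (d), the shocks then contribute at most

$$\frac{(1-4\eta)b_m}{1-1/T}\le\frac{1-4\eta}{(1-\eta)^2}\,s_{m,j-1}\le(1-2\eta)s_{m,j-1}.$$

Adding these bounds proves (5.9).

*Step 4: the upper bound.* Suppose $G_n$ occurs and $z_i\le1-4\eta$ for all $i\le n$. Let $j$ be the first index with $b_j\le\eta T$. This index is nonrandom, is at most $n$, and tends to infinity with $n$. For large $n$ we therefore have $a_j\le\eta_0$ and $b_j\ge\eta T-a_1\ge\eta T/2$. In particular $C_0\le\eta b_j$.

By (d), every shock $i$ has $b_i>T\ge b_j/\eta$, and so precedes $j$. Hence $|X_j|\le3\eta b_j$ by (5.9), and $|S_{m,n}|\le\eta b_m$ for $m\ge j$ by (b). Lemma 4.2 gives $|X_{n+1}|\le\varepsilon$. Consequently, for large $n$,

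$$P\{|X_{n+1}|>\varepsilon\}\le P(G_n^c)+1-\prod_{i=1}^n\big(1-P\{z_i>1-4\eta\}\big).$$

The probabilities in the product tend to zero uniformly. By (5.7) and (5.8), the upper limit of the right side is at most

$$(1+33\Gamma)\eta+1-e^{-\Gamma/(1-4\eta)}.$$

Letting $\eta\to0$ shows that the left side of (3.3) is at most $1-e^{-\Gamma}$.

*Step 5: the lower bound.* Use the gains of Step 1 with $w=1+10\eta$. Suppose that $G_n$ occurs, that some $z_i$ with $i\le n$ exceeds $w$, and that none lies in $(1-4\eta,w]$. Let $j$ be the first index with $z_j>w$.

By (a) and (d), $C_0\le\eta b_j$ and (5.9) applies. Thus $|X_j|\le3\eta b_j$. Since $a_j|M(X_j)|\le C_0$, it follows that $|X_{j+1}|>(1+6\eta)b_j\ge D$.

By (c) and (d), the later shocks contribute at most $b_j/(v(T-1))\le\eta b_j$ in total. Together with (b), this gives $|S_{j+1,k}|\le3\eta b_j$ for $j<k\le n$. If $|X_{j+1}|,\dots,|X_k|$ are all at least $D$, then

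$$|X_{k+1}|\ge|X_{j+1}|-(1+\eta)b_j-3\eta b_j>2\eta b_j\ge D .$$

By induction, $|X_{n+1}|>D\ge\varepsilon$. Therefore

$$P\{|X_{n+1}|>\varepsilon\}\ge1-e^{-\lambda_n(w)}-\big(\lambda_n(1-4\eta)-\lambda_n(w)\big)-P(G_n^c).$$

By Step 1, (5.7) and (5.8), the left side of (3.3) is at least

$$1-e^{-\Gamma/w}-\Gamma\Big(\frac1{1-4\eta}-\frac1w\Big)-(1+33\Gamma)\eta .$$

This tends to $1-e^{-\Gamma}$ as $\eta\to0$, which proves (3.3). $\square$

## References

Beretta, G., Cesari, T., Colomboni, R. and Paudice, A. (2026). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.

Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* **25**, 382–386.

Goodsell, C. A. and Hanson, D. L. (1976). Almost sure convergence for the Robbins-Monro process. *Ann. Probab.* **4**, 890–901.

Jamison, B., Orey, S. and Pruitt, W. (1965). Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* **4**, 40–44.

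Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theory Probab. Appl.* **14**, 522–526.

Kulkarni, S. R. and Horn, C. S. (1996). An alternative proof for convergence of stochastic approximation algorithms. *IEEE Trans. Automat. Control* **41**, 419–424.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition. Springer, New York.

Li, G. (1994). Almost sure convergence of stochastic approximation procedures. *Statist. Sinica* **4**, 361–372.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58**, 497–520.

Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.

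Wang, H., Gürbüzbalaban, M., Zhu, L., Şimşekli, U. and Erdogdu, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346.

Wang, I.-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **28**, 784–801.

Wolfowitz, J. (1952). On the stochastic approximation method of Robbins and Monro. *Ann. Math. Statist.* **23**, 457–461.
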